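# Self-Calibration over Corrupted Channels: A Sharp Filtering Threshold for Generic Unstable Systems with Fading Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the robust collective observability condition of He, Johansson, and Fang can be relaxed. The system is linear, time-invariant, and Gaussian, with a nonsingular hyperbolic system matrix whose unstable eigenvalues are simple. Each sensor has either a constant gain or an unobserved i.i.d. fading gain, bounded away from zero, with a density of bounded variation. If the constant-gain sensors miss an unstable mode, every linear filter diverges. For arbitrary filters, we prove a lower bound in terms of the cuts of a graph on the unstable modes. Under a generic rank condition, a nonlinear distributed filter has bounded error whenever this lower bound permits, on any strongly connected network with bounded channel noise. This gives a necessary and sufficient condition for each integer moment of the error, including the critical cases.

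## I. Introduction

Distributed Kalman filters based on covariance intersection (CI) [2] need only one exchange between neighbors per time step. For nonsingular dynamics, their mean square error (MSE) is bounded under strong connectivity and collective observability [3], [4]. He, Johansson, and Fang [1] extended this guarantee to multiplicative noise, unobserved measurement fading, and channels that corrupt both estimates and covariance matrices. Their distributed robust Kalman filter (DRKF) requires *robust collective observability*.

That condition enlarges the noise covariance of each fading sensor in proportion to a bound on the second moment of the state. For an unstable time-invariant system the bound tends to infinity, so the fading sensors eventually contribute nothing to the condition. It is natural to ask whether a better filter could use them.

Filtering with observed random gains was studied in [5], [6], and linear filtering with unobserved gains in [7]. Ranade and Sahai [8] proved the closest converse: for a scalar unstable system, continuous multiplicative observation noise defeats nonlinear estimators as well. A converse for control is given in [9]. Li et al. [10] recently obtained information-rate conditions for general observation laws, with sufficiency requiring regularity of the posterior. Yu et al. [11] treated distributed estimation with imperfectly known channel fading for stable closed-loop dynamics.

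A vector measurement with an unknown scalar gain still reveals a direction. Observability from directions is the subject of perspective systems theory [12], [13], and deterministic minimum-energy estimators for such systems appear in [14]. Calibration of constant gains against a reference sensor is studied in [15]. To our knowledge, no earlier work gives a threshold for bounded error when calibrated sensors cooperate with sensors whose unknown gains change at every step.

For the class of systems described in the abstract, our contributions are as follows.

- We show that linear filters can have bounded MSE only if the calibrated sensors alone see every unstable mode (Proposition 3.1).
- We prove a lower bound for all filters (Theorem 3.1). For bounded MSE, any group of unstable modes missed by the calibrated sensors must grow no faster than the geometric mean of its two fastest neighbors in a *calibration graph*. Missing neighbors count as having rate one.
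- We change two lines of the DRKF and keep its messages and fusion rule (Algorithm 1). Under strong connectivity and a generic rank condition, the new filter has a bounded $p$th error moment whenever any centralized estimator does (Theorems 4.1 and 4.2).

These results differ from earlier ones in three ways. Compared with [1], [7], bounded MSE is achieved on systems where all linear filters diverge exponentially. Compared with [8], the converse applies when calibrated and fading sensors coexist, where the answer is a nontrivial threshold. Compared with [12]–[14], the condition involves growth rates: in our examples, noise-free data determine almost every state, and yet the MSE of every filter can diverge.

Section II formulates the problem. Section III gives the lower bounds and Section IV the matching filter. Section V contains examples, and Section VI concludes. The longer proofs are in the Appendix.

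### Notations

We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, $\top$ for the transpose, and $*$ for the conjugate transpose. Symmetric matrices are compared in the semidefinite order. The relation $X\lesssim Y$ means $X\le cY$ for a deterministic $c>0$ that may depend on the model, the filter parameters, and the moment order, but not on time. We use $\gtrsim$, $\asymp$, and $O(\cdot)$ in the same sense. Total variation distance is denoted by $\mathrm{TV}$, and $f\wedge s=fs^\top-sf^\top$. A maximum over an empty set is zero.

## II. Problem Formulation

### A. Motivating example

Let two state components $x^{(1)},x^{(2)}$ grow at distinct rates $\lambda_1,\lambda_2>1$. A calibrated sensor measures $x^{(1)}$. A second sensor measures both components through a common unknown gain.

Comparing the two readings of $x^{(1)}$ reveals the current gain up to an error of about $1/|x^{(1)}|$. The resulting error in $x^{(2)}$ is about $|x^{(2)}/x^{(1)}|$, which suggests the condition $\lambda_2\le\lambda_1$. However, with probability about $\lambda_1^{-k}$, the first component stays small until time $k$, and calibration fails. This event contributes roughly $\lambda_2^{2k}\lambda_1^{-k}$ to the MSE. We will prove that the exact condition is $\lambda_2^2\le\lambda_1$.

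### B. Preliminaries

We use the time-invariant version of the model of [1], without multiplicative process noise:
$$x_k=Ax_{k-1}+w_{k-1},\qquad y_{k,i}=\gamma_{k,i}C_ix_k+v_{k,i},\qquad k\ge1. \tag{1}$$
Here $x_k\in\mathbb R^n$, $y_{k,i}\in\mathbb R^{m_i}$, and $i\in\{1,\dots,N\}$. The gains $\gamma_{k,i}$ are not observed.

Sensors communicate over a directed graph $\mathcal G$. The in-neighbor set $\mathcal N_i$ contains $i$ and carries weights $\alpha_{i,j}>0$ that sum to one. When sensor $j$ sends $(\tilde x_{k,j},\tilde P_{k,j})$, sensor $i$ receives
$$(\tilde x_{k,j}+\varepsilon_{k,i,j},\ \tilde P_{k,j}+\mathcal D_{k,i,j}).$$

**Assumption 2.1.**

1. The variables $x_0,w_k,v_{k,i},\gamma_{k,i}$ are mutually independent. The first three are zero-mean Gaussian, with positive definite covariances $P_0,Q,R_i$.
2. The law of $\gamma_{k,i}$ does not depend on $k$ and is supported in a compact subset of $(0,1]$. Its mean is $\tau_i$ and its variance is $\varphi_i$. It is either a point mass (a *calibrated* sensor) or has a density of bounded variation (a *fading* sensor).
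3. The channel noise is independent of the variables in 1), and $\mathcal D_{k,i,j}$ is symmetric. There are known matrices such that $\varepsilon_{k,i,j}\varepsilon_{k,i,j}^\top\le\Upsilon_{i,j}$ and $-\mathcal D_{i,j}\le\mathcal D_{k,i,j}\le\mathcal D_{i,j}$.

**Assumption 2.2.** The matrix $A$ is nonsingular and has no eigenvalue of modulus one. Its eigenvalues $\lambda_1,\dots,\lambda_d$ outside the unit disc are simple.

We call $a\in\mathcal U=\{1,\dots,d\}$ a *mode*, and define $\bar a$ by $\lambda_{\bar a}=\overline{\lambda_a}$. Choose eigenvectors $u_a$ with $u_{\bar a}=\overline{u_a}$. Each $x\in\mathbb R^n$ decomposes as
$$x=\sum_{a\in\mathcal U}x^{(a)}u_a+Jx,$$
where $J$ is the spectral projection onto the stable subspace. A set $S\subseteq\mathcal U$ is *symmetric* if it is closed under conjugation. In that case $x^S=\sum_{a\in S}x^{(a)}u_a$ is real.

**Definition 2.1 (Calibration graph).** Sensor $i$ *sees* the modes in $\mathcal M_i=\{a:C_iu_a\neq0\}$. A mode is *anchored* if a calibrated sensor sees it, and *hidden* otherwise. Two distinct modes are adjacent if some fading sensor with $m_i\ge2$ sees both.

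A *cut* is a nonempty symmetric set $S$ of hidden modes. Its boundary $\partial S$ consists of the modes outside $S$ that are adjacent to $S$, and is also symmetric. Put $\rho_S=\max_{a\in S}|\lambda_a|$. List the numbers $|\lambda_a|$, $a\in\partial S$, with multiplicity as $\sigma_1\ge\sigma_2\ge\cdots$, and set $\sigma_l=1$ for $l>|\partial S|$. For an integer $p\ge1$, define
$$\kappa_p(S)=\frac{\rho_S^{\,p}}{\sigma_1\cdots\sigma_p},\qquad g_{p,k}(S)=\kappa_p(S)^k\Big(1+k\ln\frac{\sigma_p}{\sigma_{p+1}}\Big). \tag{2}$$

**Definition 2.2 (Cut condition of order $p$).** Every cut $S$ satisfies either $\kappa_p(S)<1$, or both $\kappa_p(S)=1$ and $\sigma_p=\sigma_{p+1}$.

Equivalently, all the sequences $g_{p,k}(S)$ are bounded. For the MSE, the condition reads $\rho_S^2\le\sigma_1\sigma_2$, with equality allowed only if $\sigma_2=\sigma_3$.

### C. Problem

Let
$$M_{p,k}=\inf E|\hat x_k-x_k|^p,$$
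where $\hat x_k$ ranges over all measurable functions of all measurements up to time $k$. By conditioning on the channel noise and any independent randomization, $M_{p,k}$ is also a lower bound for every distributed filter. We address three questions.

**(a)** When can a linear filter have bounded MSE? (Proposition 3.1 and Corollary 3.1)

**(b)** How fast must $M_{p,k}$ grow? (Theorem 3.1)

**(c)** Can a filter with the messages of [1] be bounded whenever $M_{p,k}$ is? (Algorithm 1 and Theorem 4.2)

## III. Lower Bounds

A filter is *linear* if its estimate is affine in the measurements, with coefficients independent of the variables in Assumption 2.1(1). Both algorithms of [1] are linear, since their gains are random only through the channel noise.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, if $a$ is hidden, every linear filter satisfies $E|\hat x_k-x_k|^2\gtrsim|\lambda_a|^{2k}/k$.*

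*Proof.* See Appendix A.

For nonlinear filters we need two lemmas. Fix $k$ and write
$$\xi=A^{-k}x_k^{\mathcal U},\qquad x_t=A^t\xi+z_t,\quad 0\le t\le k. \tag{3}$$

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, $\operatorname{Cov}(\xi)\asymp I$ on the unstable subspace. Let $B\subseteq\mathcal U$ be symmetric, let $q\ge1$, and let $z$ be any of $x_0,\xi,z_t,w_{t-1},v_{t,i}$ with $1\le t\le k$. Then*
$$E\{|z|^q\mid\xi^B\}\lesssim(1+|\xi^B|)^q.$$

*Proof.* See Appendix B.

**Lemma 3.2.** *Under Assumptions 2.1 and 2.2, let $S$ be a cut, $B=\partial S$, and $q\ge1$. Then*
$$\rho_S^{pk}\,E\frac{(1+|\xi|)^q}{\max(1,|x_k^B|)^p}\lesssim g_{p,k}(S), \tag{4}$$
$$\rho_S^{pk}\,E\frac{\mathbf 1\{|\xi^B|\le1\}}{\max(k^2,|x_k^B|)^p}\gtrsim\begin{cases}g_{p,k}(S),&|B|\ge p,\\ k^{-2p}g_{p,k}(S),&|B|<p.\end{cases} \tag{5}$$

*Proof.* See Appendix C.

Lemma 3.2 measures the rare event that all boundary modes are small. On that event, a slight rescaling of the modes in $S$ can be absorbed by the fading gains and the measurement noise. This leads to the main lower bound.

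**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, for every integer $p\ge1$ and every cut $S$,*
$$M_{p,k}\gtrsim\begin{cases}g_{p,k}(S),&|\partial S|\ge p,\\ k^{-2p}g_{p,k}(S),&|\partial S|<p.\end{cases}$$
*In particular, $M_{p,k}\to\infty$ if the cut condition of order $p$ fails.*

*Proof.* See Appendix D.

**Corollary 3.1.** *Under Assumptions 2.1 and 2.2, the following are equivalent: no mode is hidden; some centralized linear filter has bounded MSE; $\sup_kM_{p,k}<\infty$ for every $p$.*

*Proof.* If no mode is hidden, the calibrated sensors make the system detectable. Their Kalman filter then has a Gaussian error with bounded covariance. Otherwise Proposition 3.1 applies, and the set $S$ of all hidden modes satisfies $\kappa_p(S)\ge\rho_S^p/\prod_a|\lambda_a|>1$ for large $p$. ∎

Hidden modes therefore always force heavy-tailed errors. The next section shows that the MSE can nevertheless be bounded.

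## IV. A Self-Calibrating Distributed Filter

The DRKF uses the measurement covariance $R_i+\varphi_iC_i\Pi_kC_i^\top$, where $\Pi_k$ bounds $E\{x_kx_k^\top\}$. We replace $C_i\Pi_kC_i^\top$ by $y_{k,i}y_{k,i}^\top$, so that a measurement is discounted only along its own direction. We also add a standard forgetting factor $\beta\in(0,1)$ [16], chosen so that $\beta>|\lambda|^2$ for all stable eigenvalues $\lambda$.

---

**Algorithm 1: Self-calibrating DRKF**

**Initial setting:** $\hat x_{0,i}=0$ and $P_{0,i}=P_0$.

**Prediction:**
$$\bar x_{k,i}=A\hat x_{k-1,i},\qquad \bar P_{k,i}=\beta^{-1}AP_{k-1,i}A^\top+Q.$$

**Update:**
$$\hat R_{k,i}=R_i+\varphi_iy_{k,i}y_{k,i}^\top,\qquad K_{k,i}=\tau_i\bar P_{k,i}C_i^\top\big(\tau_i^2C_i\bar P_{k,i}C_i^\top+\hat R_{k,i}\big)^{-1},$$
$$\tilde x_{k,i}=\bar x_{k,i}+K_{k,i}(y_{k,i}-\tau_iC_i\bar x_{k,i}),\qquad \tilde P_{k,i}=(I-\tau_iK_{k,i}C_i)\bar P_{k,i}.$$

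**Fusion (as in [1]):**
$$\check P_{k,i,j}=(\tilde P_{k,j}+\mathcal D_{k,i,j})+\mathcal D_{i,j}+\Upsilon_{i,j},\qquad P_{k,i}^{-1}=\sum_{j\in\mathcal N_i}\alpha_{i,j}\check P_{k,i,j}^{-1},$$
$$\hat x_{k,i}=P_{k,i}\sum_{j\in\mathcal N_i}\alpha_{i,j}\check P_{k,i,j}^{-1}(\tilde x_{k,j}+\varepsilon_{k,i,j}).$$

---

No sensor needs to know the calibration graph or the measurement models of other sensors. The analysis uses the following rank condition, which is of the exterior-product type familiar from perspective observability [12], [13].

**Assumption 4.1.** For every fading sensor $j$ with $m_j\ge2$ and every $\mu\in\mathbb C$, the matrices
$$C_ju_a\wedge C_ju_b,\qquad a,b\in\mathcal M_j,\quad a<b,\quad\lambda_a\lambda_b=\mu,$$
are linearly independent.

The assumption holds if the vectors $C_ju_a$, $a\in\mathcal M_j$, are linearly independent. It also holds if they are pairwise independent and the products $\lambda_a\lambda_b$, $a<b$, are distinct. Thus, for any fixed sets $\mathcal M_j$, it excludes only a null set of eigenvalues and vectors $C_ju_a$.

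Let $e_{k,i}=\hat x_{k,i}-x_k$ and $L=d^2+1$. Define $Z_k\ge1$ by
$$Z_k^2=\beta^k|x_0|^2+\sum_{t=1}^k\beta^{k-t}\Big(1+|w_{t-1}|^2+\sum_j|v_{t,j}|^2\Big).$$
The gains of Algorithm 1 depend on the measurements, and we do not claim conditional consistency in the sense of [1]. We use pathwise estimates instead.

**Lemma 4.1.** *Under Assumptions 2.1 and 2.2,*
$$e_{k,i}^\top P_{k,i}^{-1}e_{k,i}\lesssim Z_k^2,\qquad |Je_{k,i}|+|Jx_k|\lesssim Z_k. \tag{6}$$
*If $\mathcal G$ is strongly connected, then for all $i,j$, $k\ge N+L$, and $N\le l<N+L$,*
$$P_{k,i}^{-1}\gtrsim(C_jA^{-l})^\top\hat R_{k-l,j}^{-1}\,C_jA^{-l}. \tag{7}$$

*Proof.* See Appendix E.

The next lemma says that, on the modes seen by one vector sensor, the error is essentially a single scale error.

**Lemma 4.2.** *Let Assumptions 2.1, 2.2, and 4.1 hold, and let $\mathcal G$ be strongly connected. Fix $i$ and $k\ge N+L$. For each sensor $j$ that is calibrated or has $m_j\ge2$, there is a random $\vartheta_j\in\mathbb C$, equal to zero if $j$ is calibrated, such that*
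$$|\vartheta_j|\lesssim Z_k^2,\qquad |e_{k,i}^{(a)}-\vartheta_jx_k^{(a)}|\lesssim Z_k^2\quad\text{for all }a\in\mathcal M_j. \tag{8}$$

*Proof.* See Appendix F.

Two sensors that share a large mode must therefore have nearly equal scale errors. In this way calibration spreads along paths from the anchored modes.

**Theorem 4.1.** *Let Assumptions 2.1, 2.2, and 4.1 hold, and let $\mathcal G$ be strongly connected. If every hidden mode is joined to an anchored mode by a path in the calibration graph, then for every integer $p\ge1$ and every sensor $i$,*
$$E|e_{k,i}|^p\lesssim1+\max_{S}g_{p,k}(S),$$
*where the maximum is over all cuts.*

*Proof.* See Appendix G.

**Theorem 4.2.** *Let Assumptions 2.1, 2.2, and 4.1 hold, and let $\mathcal G$ be strongly connected. For every integer $p\ge1$, the following are equivalent.*

1. *Some centralized estimator has a bounded $p$th error moment.*
2. *The cut condition of order $p$ holds.*
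3. *Algorithm 1 satisfies $\sup_kE|e_{k,i}|^p<\infty$ at every sensor.*

*Whether or not these hold,*
$$\lim_{k\to\infty}M_{p,k}^{1/k}=\max\{1,\max_S\kappa_p(S)\}.$$

*Proof.* See Appendix H.

Under these assumptions, the threshold does not depend on the communication topology, the channel noise bounds, or the size of the nonzero fading variances.

## V. Examples

In each example, Assumption 2.1 is in force and $\mathcal G$ is strongly connected.

### A. Example 1

Let $A=\operatorname{diag}(\lambda_1,\lambda_2)$ with distinct $\lambda_1,\lambda_2>1$. Let $C_1=(1\ \ 0)$ be calibrated and $C_2=I_2$ be fading. The only cut is $\{2\}$, and its boundary is $\{1\}$. Bounded MSE is achievable if and only if
$$\lambda_2^2\le\lambda_1.$$
For $\lambda_2=1.1$, Algorithm 1 has bounded MSE when $\lambda_1=1.21$, whereas every filter diverges when $\lambda_1=1.2$. Making the system more unstable thus makes it trackable. Linear filters diverge in both cases.

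### B. Example 2

Replace the first mode by a planar rotation through an angle in $(0,\pi)$, scaled by $r>1$. Let the remaining eigenvalue be $\lambda>1$, with $C_1=(1\ \ 0\ \ 0)$ calibrated and $C_2=I_3$ fading. Then $\sigma_1=\sigma_2=r$ and $\sigma_3=1$. Theorems 3.1 and 4.1, together with $M_{2,k}\gtrsim1$ (Appendix H), give
$$M_{2,k}\asymp E|e_{k,i}|^2\asymp1+k(\lambda/r)^{2k}.$$
At $\lambda=r$, the optimal MSE grows linearly. Both kinds of critical behavior in Definition 2.2 therefore occur.

### C. Example 3

The 50-sensor experiment in [1] uses
$$A=\begin{pmatrix}1.05&-0.1\\0.1&0.98\end{pmatrix},$$
whose eigenvalues are complex with squared modulus $1.039$. All sensors have uniformly distributed fading, so $\mathcal U$ is a cut with empty boundary. With Gaussian process noise, Theorem 3.1 gives
$$M_{2,k}\gtrsim k^{-4}\,1.039^k.$$
The bounded error reported over 100 steps is then a transient that no filter can sustain. This does not contradict the boundedness theorem of [1], because the robust observability Gramian of the example tends to zero.

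## VI. Conclusion

For generic time-invariant Gaussian systems with calibrated and fading sensors as in Assumption 2.1, robust collective observability can be relaxed to the cut condition of order two, and no further. Reaching this limit in the presence of hidden modes requires a nonlinear filter, but no communication beyond that of the DRKF. When $|\partial S|<p$, our bounds on the divergence differ by a polynomial factor. We have not determined the threshold for marginal modes, repeated unstable eigenvalues, or systems violating Assumption 4.1.

## Appendix

### A. Proof of Proposition 3.1

By conditioning, take the coefficients of the filter to be deterministic. Write $y_{t,i}=\tau_iC_ix_t+\nu_{t,i}$. The $\nu_{t,i}$ have zero mean and are uncorrelated with each other, with $x_0$, and with the process noise. Their covariances are $R_i+\varphi_iC_i\Pi_tC_i^\top$, where $\Pi_t=E\{x_tx_t^\top\}$.

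The MSE of an affine estimator depends only on first and second moments. We may therefore replace the $\nu_{t,i}$ by independent Gaussian vectors with the same covariances. If the process noise is also revealed, the posterior precision of $x_0$ is
$$\Omega=P_0^{-1}+\sum_{t=1}^k\sum_i\tau_i^2(C_iA^t)^\top(R_i+\varphi_iC_i\Pi_tC_i^\top)^{-1}C_iA^t.$$
Since $\Pi_t\ge A^tP_0(A^t)^\top$, each fading term is at most $\tau_i^2\varphi_i^{-1}P_0^{-1}$. Each calibrated term annihilates $u_a$. Hence $u_a^*\Omega u_a\lesssim k$.

Write $x^{(a)}=\psi^*x$, so that $\psi^*u_a=1$. By Cauchy–Schwarz, the posterior variance of $x_k^{(a)}$ is
$$|\lambda_a|^{2k}\psi^*\Omega^{-1}\psi\ge\frac{|\lambda_a|^{2k}}{u_a^*\Omega u_a}\gtrsim\frac{|\lambda_a|^{2k}}k.\qquad∎$$

### B. Proof of Lemma 3.1

From (1),
$$\xi=x_0^{\mathcal U}+\sum_{l=0}^{k-1}A^{-l-1}w_l^{\mathcal U},\qquad z_t=Jx_t-\sum_{l=t}^{k-1}A^{t-l-1}w_l^{\mathcal U}.$$
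Negative powers of $A$ decay geometrically on the unstable subspace, and positive powers do so on the stable subspace. All the listed vectors thus have uniformly bounded covariances. Also, $\operatorname{Cov}(\xi)\ge\operatorname{Cov}(x_0^{\mathcal U})$, which is nondegenerate on the unstable subspace.

Gaussian regression now gives $z=G\xi^B+z'$, where $\|G\|\lesssim1$ and $z'$ is a zero-mean Gaussian vector independent of $\xi^B$ with bounded covariance. The moment bound follows. ∎

### C. Proof of Lemma 3.2

Put $F_k(r)=\prod_{a\in B}\min(1,r|\lambda_a|^{-k})$. We have $|x_k^B|\asymp\max_{a\in B}|\lambda_a|^k|\xi^{(a)}|$.

By Lemma 3.1, the density of $\xi$ is bounded below on any fixed ball. The same density multiplied by $(1+|\xi|)^q$ is bounded above by a multiple of a fixed Gaussian density. Integrate over an interval for each real mode and a disc for each conjugate pair. This gives, for all $r>0$,
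$$F_k(r)\lesssim P\{|x_k^B|\le r,\ |\xi^B|\le1\},\qquad E\{(1+|\xi|)^q\mathbf 1\{|x_k^B|\le r\}\}\lesssim F_k(r).$$
Since $\max(s,X)^{-p}=p\int_s^\infty r^{-p-1}\mathbf 1\{X\le r\}\,dr$, it suffices to estimate
$$H_k(s)=\int_s^\infty r^{-p-1}F_k(r)\,dr.$$

For $r\ge1$ and each integer $m\ge0$, we have $F_k(r)\le r^m(\sigma_1\cdots\sigma_m)^{-k}$. Use $m=p+1$ on $[1,\sigma_{p+1}^k]$, $m=p$ on $[\sigma_{p+1}^k,\sigma_p^k]$, and $m=p-1$ on $[\sigma_p^k,\infty)$. Then
$$H_k(1)\le(\sigma_1\cdots\sigma_p)^{-k}\big(2+k\ln(\sigma_p/\sigma_{p+1})\big),$$
which proves (4).

If $|B|\ge p$, then $\sigma_p>1$. On the interval $\max(k^2,\sigma_{p+1}^k/2)\le r\le\sigma_p^k$, we have $F_k(r)\ge2^{-d}r^p(\sigma_1\cdots\sigma_p)^{-k}$. For large $k$, the integral of $1/r$ over this interval is
$$\min\{k\ln\sigma_p-2\ln k,\ \ln2+k\ln(\sigma_p/\sigma_{p+1})\}\gtrsim1+k\ln(\sigma_p/\sigma_{p+1}).$$
This proves the first case of (5). The finitely many remaining $k$ affect only the constant.

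If $|B|<p$, then $\sigma_p=\sigma_{p+1}=1$ and $F_k(r)\ge(\sigma_1\cdots\sigma_p)^{-k}$ for $r\ge1$. Hence $H_k(k^2)\gtrsim k^{-2p}(\sigma_1\cdots\sigma_p)^{-k}$, which proves the second case. ∎

### D. Proof of Theorem 3.1

We apply Le Cam's two-point method [17] with a perturbation whose size depends on the trajectory.

*Step 1: The perturbation.* Fix $k$ and put $B=\partial S$. Let $\omega=(x_0,w_0,\dots,w_{k-1})$, with density $\pi$, and let $\mathbb P_\omega$ be the law of the measurements given $\omega$. For a constant $\delta\in(0,1)$ chosen below, set
$$h=\frac{\delta}{\max(k^2,|A^k\xi^B|)},\qquad\omega'=(x_0+h\xi^S,w_0,\dots,w_{k-1}).$$
The trajectory of $\omega'$ is $x_t'=x_t+hA^t\xi^S$.

In the linear coordinates $(\xi^S,\xi-\xi^S,Jx_0,w_0,\dots,w_{k-1})$, the map $\omega\mapsto\omega'$ multiplies $\xi^S$ by $1+h$ and fixes the rest. The factor $1+h\ge1$ does not depend on $\xi^S$. Fubini's theorem therefore gives, for every measurable $f\ge0$,
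$$\int f(\omega')\,d\omega\le\int f(\omega)\,d\omega. \tag{9}$$

We also need a nondegeneracy property. Given $x_0-x_0^S$ and the process noise, $x_0^S$ is Gaussian with a fixed nondegenerate covariance on $\{x^S:x\in\mathbb R^n\}$. These conditioning variables determine $\xi^B$. Hence $\operatorname{Cov}(\xi^S\mid\xi^B)\gtrsim I$ on that subspace. Likewise, if $m_i=1$,
$$\operatorname{Var}(C_ix_t\mid\xi^B)\gtrsim n_{t,i}^2, \tag{10}$$
where $n_{t,i}$ is the norm of $C_iA^t$ restricted to that subspace.

*Step 2: The measurements barely change.* Let $\mathcal L_i(z)$ be the law of $\gamma_{t,i}z+v_{t,i}$. For a fading sensor and all $z,z'\in\mathbb R^{m_i}$ and $\eta\in\mathbb R$,
$$\mathrm{TV}(\mathcal L_i(z),\mathcal L_i(z'))\lesssim|z-z'|,\qquad \mathrm{TV}(\mathcal L_i(z),\mathcal L_i((1+\eta)z))\lesssim\min(1,|\eta|). \tag{11}$$
The first bound follows by conditioning on $\gamma_{t,i}$ and shifting the Gaussian noise. For the second, we may assume $|\eta|\le1/2$. The density of $\ln\gamma_{t,i}$ has bounded variation, so translating it by $\ln(1+\eta)$ changes it by $O(|\eta|)$ in $L^1$.

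Since $\mathbb P_\omega$ is a product measure,
$$\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le\sum_{t,i}\Delta_{t,i},\qquad\Delta_{t,i}=\mathrm{TV}(\mathcal L_i(C_ix_t),\mathcal L_i(C_ix_t')).$$
Condition on a value of $\xi^B$ with $|\xi^B|\le1$, and write $E_B$ for the conditional expectation. This fixes $h$. There are three kinds of sensors, and the constants below do not depend on $\delta$.

- If $\mathcal M_i\cap S=\emptyset$, then $\Delta_{t,i}=0$. This covers all calibrated sensors.

- If $\mathcal M_i\cap S\neq\emptyset$ and $m_i\ge2$, then $\mathcal M_i\subseteq S\cup B$. By (3),
$$C_ix_t'=(1+h)C_ix_t-hC_i(A^t\xi^B+z_t).$$
Thus $\Delta_{t,i}\lesssim h(1+|A^t\xi^B|+|z_t|)$. Since $\sum_{t\le k}|A^t\xi^B|\lesssim|A^k\xi^B|$, Lemma 3.1 gives
$$\sum_tE_B\Delta_{t,i}\lesssim h(k+|A^k\xi^B|)\lesssim\delta.$$

- If $\mathcal M_i\cap S\ne\emptyset$ and $m_i=1$, then almost surely $C_ix_t'=(1+h\eta_t)C_ix_t$, where $|\eta_t|\le n_{t,i}|\xi^S|/|C_ix_t|$. A Gaussian variable $X$ with standard deviation $s$ and any mean satisfies $E|X|^{-3/4}\lesssim s^{-3/4}$. By Hölder's inequality, (10), and Lemma 3.1,
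$$E_B|\eta_t|^{1/2}\le n_{t,i}^{1/2}\big(E_B|\xi^S|^{3/2}\big)^{1/3}\big(E_B|C_ix_t|^{-3/4}\big)^{2/3}\lesssim1.$$
By (11), $\Delta_{t,i}\lesssim|h\eta_t|^{1/2}$. Hence $\sum_tE_B\Delta_{t,i}\lesssim k\sqrt h\le\sqrt\delta$.

Altogether, $E_B\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\lesssim\sqrt\delta$.

*Step 3: The risk.* Choose $a\in S$ with $|\lambda_a|=\rho_S$. Let $\mathcal E$ be the event on which
$$|\xi^B|\le1,\qquad|x_0|+|\xi^S|\le K,\qquad|\xi^{(a)}|\ge1/K,\qquad\mathrm{TV}(\mathbb P_\omega,\mathbb P_{\omega'})\le\tfrac12.$$
Given $\xi^B$ with $|\xi^B|\le1$, the second and third requirements each fail with probability $O(1/K)$, by Lemma 3.1 and Step 1. The fourth fails with probability $O(\sqrt\delta)$. Fix $K$ and $\delta$, independently of $k$, so that
$$P(\mathcal E\mid\xi^B)\ge\tfrac12\mathbf 1\{|\xi^B|\le1\}.$$

For an arbitrary estimator, let $\ell(\omega)=E\{|\hat x_k-x_k|^p\mid\omega\}$. Integrate the inequality
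$$|\hat x_k-x_k|^p+|\hat x_k-x_k'|^p\ge2^{1-p}|x_k-x_k'|^p$$
against the minimum of the measures $\mathbb P_\omega$ and $\mathbb P_{\omega'}$. On $\mathcal E$ this gives
$$\ell(\omega)+\ell(\omega')\ge2^{-p}|hA^k\xi^S|^p\gtrsim h^p\rho_S^{pk}.$$
On $\mathcal E$ we also have $\pi(\omega)\lesssim\pi(\omega')$, because only the initial state changes and both initial states have norm at most $K$. Applying (9) to $f=\ell\pi$, we obtain
$$E\ell\gtrsim\int_{\mathcal E}\big(\ell(\omega)+\ell(\omega')\big)\pi(\omega)\,d\omega\gtrsim\rho_S^{pk}E\big\{h^p\,\mathbf 1\{|\xi^B|\le1\}\big\}.$$
Since $A^k\xi^B=x_k^B$, the stated bounds follow from (5).

Finally, suppose $S$ violates the cut condition. If $\kappa_p(S)>1$, the bound grows exponentially. Otherwise $\kappa_p(S)=1$ and $\sigma_p>\sigma_{p+1}\ge1$. Then $|\partial S|\ge p$, and the bound grows linearly. ∎

### E. Proof of Lemma 4.1

We use the addition rule of ellipsoidal estimation [18]. For $X,Y\ge0$ and $s,s'\ge0$, Cauchy–Schwarz gives
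$$zz^\top\le sX,\quad z'z'^\top\le s'Y\quad\Longrightarrow\quad(z+z')(z+z')^\top\le(s+s')(X+Y). \tag{12}$$
Assumption 2.1 also gives
$$\tilde P_{k,j}+\Upsilon_{i,j}\le\check P_{k,i,j}\le\tilde P_{k,j}+2\mathcal D_{i,j}+\Upsilon_{i,j}. \tag{13}$$

*Weighted error.* Call $e^\top P^{-1}e$ the weighted error of a pair $(e,P)$. It is the least $s$ with $ee^\top\le sP$. Let $V_k=\max_ie_{k,i}^\top P_{k,i}^{-1}e_{k,i}$. We follow one cycle of the filter, omitting indices.

After prediction, $\bar e=Ae-w$. By (12), its weighted error is at most $\beta V_{k-1}+w^\top Q^{-1}w$.

After the update,
$$\tilde e=(I-\tau KC)\bar e+K\nu,\qquad\tilde P=(I-\tau KC)\bar P(I-\tau KC)^\top+K\hat RK^\top,$$
where
$$\nu=y-\tau Cx=(1-\tau/\gamma)\,y+(\tau/\gamma)\,v.$$
The ratio $\tau/\gamma$ is bounded, and the first term vanishes if $\varphi=0$. Hence $\nu\nu^\top\lesssim(1+|v|^2)\hat R$. By (12), the update adds $O(1+|v|^2)$ to the weighted error.

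By (12) and (13), transmission adds at most one. For the received errors $\check e_j$ and the fused error $e$,
$$0\le\sum_j\alpha_{i,j}(\check e_j-e)^\top\check P_j^{-1}(\check e_j-e)=\sum_j\alpha_{i,j}\check e_j^\top\check P_j^{-1}\check e_j-e^\top P^{-1}e.$$
So fusion does not increase the largest weighted error. Therefore
$$V_k\le\beta V_{k-1}+O\Big(1+|w_{k-1}|^2+\sum_j|v_{k,j}|^2\Big).$$
With $V_0=x_0^\top P_0^{-1}x_0$, this yields $V_k\lesssim Z_k^2$.

*Stable part.* Convexity of matrix inversion gives $P_{k,i}\le\sum_j\alpha_{i,j}\check P_{k,i,j}$. Using $\tilde P\le\bar P$ and (13), we obtain, for a constant $c$,
$$P_{k,i}\le\beta^{-1}\sum_j\alpha_{i,j}AP_{k-1,j}A^\top+cI. \tag{14}$$
The matrix $J$ commutes with $A$, and $\|(\beta^{-1/2}A)^mJ\|$ decays geometrically in $m$. Iterating (14) gives $JP_{k,i}J^\top\lesssim I$, so $|Je_{k,i}|^2\lesssim V_k$. The same decay, with $|x_0|\le\beta^{-k/2}Z_k$ and $|w_{t-1}|\le\beta^{-(k-t)/2}Z_k$, gives $|Jx_k|\lesssim Z_k$. This proves (6).

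*Information flow.* This step follows [1], [3]. We have
$$\tilde P_{k,j}^{-1}=\bar P_{k,j}^{-1}+\tau_j^2C_j^\top\hat R_{k,j}^{-1}C_j\le Q^{-1}+C_j^\top R_j^{-1}C_j.$$
Thus $\tilde P_{k,j}\gtrsim I$ and $P_{k,i}\gtrsim I$. It follows that $\check P_{k,i,j}\lesssim\tilde P_{k,j}$ and $\bar P_{k,j}\lesssim AP_{k-1,j}A^\top$. Hence, for $j\in\mathcal N_i$,
$$P_{k,i}^{-1}\gtrsim A^{-\top}P_{k-1,j}^{-1}A^{-1}+C_j^\top\hat R_{k,j}^{-1}C_j.$$
For $l\ge N$, strong connectivity and the self-loops provide a walk of exactly $l+1$ edges from any sensor to $i$. Apply the last inequality along this walk, keeping the first term $l$ times and then the second term. Since $l$ is bounded, (7) follows. ∎

### F. Proof of Lemma 4.2

Write $e=e_{k,i}$, $x=x_k$, and $Z=Z_k$. For $N\le l<N+L$, put $y=y_{k-l,j}$ and $\zeta=\hat R_{k-l,j}^{-1}C_jA^{-l}e$. By (6) and (7),
$$\zeta^\top R_j\zeta+\varphi_j(y^\top\zeta)^2\lesssim Z^2.$$
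Since $C_jA^{-l}e=R_j\zeta+\varphi_j(y^\top\zeta)y$, we get $C_jA^{-l}e=\theta y+O(Z)$ with $|\theta|\lesssim Z$. For a calibrated sensor, $\theta=0$.

By (1), $y=\gamma_{k-l,j}C_jA^{-l}x+O(Z)$. Removing the stable parts with (6), we obtain
$$f_l=\theta_ls_l+O(Z^2),\qquad|\theta_l|\lesssim Z, \tag{15}$$
where $\theta_l=\gamma_{k-l,j}\theta$ and
$$f_l=\sum_{a\in\mathcal M_j}\lambda_a^{-l}e^{(a)}C_ju_a,\qquad s_l=\sum_{a\in\mathcal M_j}\lambda_a^{-l}x^{(a)}C_ju_a.$$

For at most $L$ fixed distinct nonzero numbers $\mu_m$ and arbitrary vectors or matrices $b_m$, the full rank of the Vandermonde matrix gives
$$\max_m\|b_m\|\lesssim\max_{N\le l<N+L}\Big\|\sum_m\mu_m^{-l}b_m\Big\|. \tag{16}$$
If $j$ is calibrated, (15) and (16) prove (8) with $\vartheta_j=0$.

Otherwise, let $X=\max_{a\in\mathcal M_j}|x^{(a)}|$. Then (15) and (16) give
$$|e^{(a)}|\lesssim Z^2(1+X),\qquad a\in\mathcal M_j. \tag{17}$$
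If $X\le1$, take $\vartheta_j=0$. If $X>1$, take the exterior product of (15) with $s_l$, which eliminates $\theta_l$:
$$\sum_{\substack{a<b\\a,b\in\mathcal M_j}}(\lambda_a\lambda_b)^{-l}\big(e^{(a)}x^{(b)}-e^{(b)}x^{(a)}\big)\,C_ju_a\wedge C_ju_b=O(Z^2X).$$
Group the terms by the value of $\lambda_a\lambda_b$, and apply (16) and Assumption 4.1. This yields
$$|e^{(a)}x^{(b)}-e^{(b)}x^{(a)}|\lesssim Z^2X,\qquad a,b\in\mathcal M_j.$$
Choose $b$ with $|x^{(b)}|=X$ and set $\vartheta_j=e^{(b)}/x^{(b)}$. The last inequality and (17) give (8). ∎

### G. Proof of Theorem 4.1

For $k<N+L$, (6) and (14) give $|e_{k,i}|\lesssim Z_k$, which has bounded moments. Let $k\ge N+L$, and use the notation of Appendix F. By (6) and (8), the stable part of $e$ and all its anchored coordinates are $O(Z^2)$.

If two sensors $j,j'$ covered by Lemma 4.2 both see a mode $b$, then (8) bounds both $|\vartheta_j-\vartheta_{j'}|$ and $|\vartheta_j-\vartheta_{j'}||x^{(b)}|$ by $O(Z^2)$. Hence
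$$|\vartheta_j-\vartheta_{j'}|\lesssim\frac{Z^2}{\max(1,|x^{(b)}|)}. \tag{18}$$

Let $a$ be a hidden mode joined to an anchored mode. Among the simple paths $a=a_0,a_1,\dots,a_m$ with $a_m$ anchored, choose one that maximizes
$$r=\min_{1\le s\le m}|x^{(a_s)}|.$$
For $1\le s\le m$, let $j_s$ be a fading vector sensor that sees $a_{s-1}$ and $a_s$. Let $j_{m+1}$ be a calibrated sensor that sees $a_m$. Summing (18) along the path gives $|\vartheta_{j_1}|\lesssim Z^2/\max(1,r)$. By (8),
$$|e^{(a)}|\lesssim Z^2\Big(1+\frac{|x^{(a)}|}{\max(1,r)}\Big).$$

We pass from paths to cuts by bottleneck duality [19]. Let $S$ consist of $a$, $\bar a$, and all modes reachable from them along paths whose vertices $b$ after the first satisfy $|x^{(b)}|>r$. Conjugation preserves the graph, the anchored set, and the numbers $|x^{(b)}|$, so $S$ is symmetric. By maximality of $r$, the set $S$ contains no anchored mode, and is therefore a cut.

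Every $b\in\partial S$ satisfies $|x^{(b)}|\le r$, so $|x^{\partial S}|\lesssim r$. Also, $|x^{(a)}|\lesssim\rho_S^k|\xi|$. Bounding the term of this random cut by the sum over all cuts, we obtain
$$|e^{(a)}|^p\lesssim Z^{2p}\Big(1+\sum_S\frac{\rho_S^{pk}|\xi|^p}{\max(1,|x^{\partial S}|)^p}\Big).$$
The weights in the definition of $Z^2$ have a bounded sum. Lemma 3.1 with $B=\mathcal U$ and Minkowski's inequality therefore give $E\{Z^{2p}\mid\xi\}\lesssim(1+|\xi|)^{2p}$. Conditioning on $\xi$ and using (4) with $q=3p$,
$$E|e^{(a)}|^p\lesssim1+\max_Sg_{p,k}(S). \tag{19}$$
Under the hypothesis of the theorem, (19) applies to every hidden mode. Summing over the coordinates completes the proof. ∎

### H. Proof of Theorem 4.2

Statement 3 implies statement 1 by Section II-C, and statement 1 implies statement 2 by Theorem 3.1.

Let $S_0$ be the set of hidden modes not joined to any anchored mode. If $S_0$ is nonempty, it is a cut with empty boundary, and $\kappa_p(S_0)=\rho_{S_0}^p>1$. So statement 2 forces $S_0=\emptyset$, and Theorem 4.1 gives statement 3.

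For the growth rate, use the estimator $\hat x_{k,i}-\hat x_{k,i}^{S_0}$. If $S_0\ne\emptyset$, its error on $S_0$ has $p$th moment
$$E|x_k^{S_0}|^p\lesssim\rho_{S_0}^{pk}=g_{p,k}(S_0).$$
Appendix G bounds the remaining coordinates without any assumption on $S_0$. Hence $M_{p,k}\lesssim1+\max_Sg_{p,k}(S)$.

Conversely, reveal $x_{k-1}$ and all gains to the estimator. The conditional law of $x_k$ is then Gaussian with covariance at least $(Q^{-1}+\sum_iC_i^\top R_i^{-1}C_i)^{-1}$, so $M_{p,k}\gtrsim1$. Together with Theorem 3.1, this gives
$$k^{-2p}\big(1+\max_Sg_{p,k}(S)\big)\lesssim M_{p,k}\lesssim1+\max_Sg_{p,k}(S).$$
Taking $k$th roots proves the limit. ∎
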